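# Equivalence and Refinement of Data Flows in Safe Petri Nets with Transits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri nets with transits separate the control of a concurrent system from its data flow, and Flow-CTL\* specifies both. Model checking compares a net with one formula. We ask whether two data flows over the same safe control net satisfy the *same* formulas, where flow subformulas may mention only a given set of observable places and transitions. This problem is Ackermann-complete if the number of flows started in a run is bounded. The upper bound holds under arbitrary LTL assumptions such as fairness, and the lower bound needs only one flow and one observable place. Without the bound, the problem is undecidable, even for nets that differ in a single transit and never split a flow. For Flow-LTL, it is undecidable already with one flow. If everything is observable, equivalence is PSPACE-complete, but refinement under an LTL assumption remains undecidable.

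## 1 Introduction

In a *Petri net with transits* [8], tokens describe the control of a system and a transit relation describes how data moves when a transition fires. Finkbeiner, Gieseking, Hecking-Harbusch, and Olderog [9] use these nets for *physical access control*: the control opens and closes doors, and each person is a flow tree of possible routes. Their logic *Flow-CTL\** combines LTL on the control with CTL\* on the flow trees, and they give an elementary model checking algorithm for it.

Since data flow and control are separate, one can be changed while the other is kept. Suppose that a door is removed or people are rerouted through other corridors. *Can any specification notice the change?* We call two nets with the same control *equivalent* if they satisfy the same formulas. One *refines* the other if it satisfies all formulas that the other satisfies. The input includes the places and transitions observable by flow subformulas, and an LTL assumption selecting the relevant runs. To our knowledge, these problems have not been studied.

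Although the nets are safe, the answers are those of an infinite-state model:

| Nets | Logic | Equivalence | Refinement |
|---|---|---|---|
| boundedly many flows | Flow-CTL\*, Flow-CTL | Ackermann-complete | Ackermann-complete |
| arbitrary | Flow-CTL\*, Flow-CTL | undecidable | undecidable |
| one flow | Flow-LTL, Flow-ACTL, Flow-ACTL\* | undecidable | undecidable |
| arbitrary, everything observable | Flow-CTL\*, Flow-CTL | PSPACE-complete | undecidable |

The lower bounds in the first three rows use one observable place and no assumption. Undecidability in the last row uses the assumption that a certain transition eventually fires. For boundedly many flows, the step from Flow-LTL to Flow-CTL\* thus turns an undecidable comparison into a decidable one. For an unbounded number of people, we obtain a decidable sufficient criterion by comparing only flows that start in the same step.

Section 2 gives an example, and Section 3 recalls the model. Section 4 characterizes refinement by bisimilarity of flow trees. Section 5 presents the decision procedure and Section 6 the lower bounds. Section 7 discusses related work and the origin of the techniques, and Section 8 concludes. All proofs are in the appendix.

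## 2 Motivating Example

Consider a building with rooms *hall*, *east*, *west*, and *goal*, of which only *goal* is observable. One person enters the *hall*. In the first design, a transition *go* splits her flow into *east* and *west*. In the second design, the western door is removed, and *go* leads only to *east*. A transition *checkE* makes whoever is in *east* pass a checkpoint and remain there, without involving *west*. A transition *checkW* does the same for *west*. Finally, *open* leads from both corridors to *goal*.

Suppose that *checkE* fires $m$ times and *checkW* fires $n$ times between *go* and *open*. A flow chain advances only when its place is involved in a transition. Hence, the flow trees of the two designs are bisimilar exactly if $m=n$. If the control always performs the checks in pairs, the western door is redundant.

Each formula defines a regular set of firing sequences, but the condition $m=n$ is not regular. Chains can drift arbitrarily far apart, and the comparison of two flow trees has to account for this drift.

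## 3 Petri Nets with Transits and Flow-CTL\*

A *Petri net with transits* $\mathcal N=(P,T,F,\mathit{In},\Upsilon)$ consists of a finite safe Petri net, its *control*, and relations $\Upsilon(t)\subseteq(\mathit{pre}(t)\cup\{\rhd\})\times\mathit{post}(t)$. Presets of transitions are nonempty. We write $\Upsilon(p,t)=\{q\mid(p,q)\in\Upsilon(t)\}$ and say that $t$ *consumes* the places in $\mathit{pre}(t)$.

A finite or infinite firing sequence $w=t_1t_2\dots$ determines the run that it covers, so we state the semantics of [9] directly on firing sequences. We write $w_{\le i}$ for $t_1\dots t_i$ and $w_{>i}$ for the rest. A *lasso* is a finite or ultimately periodic sequence.

A *start* of $w$ is a pair $(i,p)$ with $(\rhd,p)\in\Upsilon(t_i)$. Each start creates one flow tree. The net is *flow-bounded* if, for some $b$, no firing sequence has more than $b$ starts. This holds exactly if no cycle of the reachability graph starts a flow, and then $b=|P|\cdot2^{|P|}$ suffices.

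The *flow graph* has the vertices $(p,z)$ with $p\in P$ and $z\in T^*\cup T^\omega$. Suppose that $z=ytz'$, where $t$ is the first transition in $z$ consuming $p$, and that $\Upsilon(p,t)\neq\emptyset$. Then the outgoing edges are
$$(p,z)\xrightarrow{\{t,q\}}(q,z')\qquad\text{for }q\in\Upsilon(p,t).$$
In all other cases, the chain ends and stutters: $(p,z)$ has only a loop labeled $\{p\}$.

CTL\* formulas are evaluated on pairs $(a,v)$ of a label and a vertex. The propositions in $a$ hold, and the successors are the pairs $(a',v')$ with $v\xrightarrow{a'}v'$. The flow tree of a start $(i,p)$, with stuttering, is the unwinding from $(\{t_i,p\},(p,w_{>i}))$.

*Flow-CTL\** has the syntax
$$\Psi::=\psi\mid\Psi\wedge\Psi\mid\Psi\vee\Psi\mid\psi\to\Psi\mid\mathbb A\,\varphi .$$
The LTL formulas $\psi$ are evaluated on the trace whose $i$-th letter consists of $t_i$ and the marking after $w_{\le i}$. At position 0, and after the end of a finite sequence, there is only a marking. A *flow formula* $\mathbb A\varphi$ holds if all flow trees of $w$ satisfy the CTL\* formula $\varphi$. We write $\mathcal N\models\Psi$ if $\Psi$ holds on all firing sequences.

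Flow-CTL restricts $\varphi$ to CTL. Flow-ACTL and Flow-ACTL\* restrict it to the universal fragments, and Flow-LTL to $\mathsf A\theta$ with $\theta$ free of path quantifiers.

Let $F_0(x)=x+1$, and let $F_{j+1}(x)=F_j^{x+1}(x)$ be the $(x+1)$-fold iterate. The class *Ackermann* contains the problems decidable in time $F_{g(n)}(g(n))$ for a primitive recursive $g$. It is closed under complement, and its hard problems are not primitive recursive [18].

## 4 Refinement and Equivalence

We fix nets $\mathcal N_1,\mathcal N_2$ with the same control and with transit relations $\Upsilon_1,\Upsilon_2$. We also fix a nonempty *vocabulary* $O\subseteq P\cup T$ and an LTL *assumption* $\psi$. All of these belong to the input.

**Definition 1 (Refinement).** $\mathcal N_1$ *refines* $\mathcal N_2$ if $\mathcal N_2\models\psi\to\Psi$ implies $\mathcal N_1\models\psi\to\Psi$ for every Flow-CTL\* formula $\Psi$ whose flow subformulas use only propositions from $O$. The nets are *equivalent* if each refines the other. The notions for fragments of Flow-CTL\* are analogous.

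From now on, all labels in flow graphs are intersected with $O$. A *value* is a bisimilarity class of vertices of finitely branching graphs with edge labels in $2^O$. Let $\mathcal V$ be the set of values. As usual, we identify the class $[v]$ with the finite set $\{(a,[v'])\mid v\xrightarrow a v'\}$.

For $\iota\in\{1,2\}$, let $\mathrm{val}_\iota(p,z)$ be the value of $(p,z)$ in the flow graph of $\mathcal N_\iota$. The *type* of a start $(i,p)$ is the pair of its *label* $\{t_i,p\}\cap O$ and its *value* $\mathrm{val}_\iota(p,w_{>i})$. Let $\mathrm{Types}_\iota(w)$ collect the types of all starts of $w$ in $\mathcal N_\iota$.

**Lemma 1 (Characterization).** *$\mathcal N_1$ refines $\mathcal N_2$ iff $\mathrm{Types}_1(w)\subseteq\mathrm{Types}_2(w)$ for every lasso firing sequence $w$ satisfying $\psi$. The same holds for Flow-CTL.*

We say that $\mathcal N_1$ refines $\mathcal N_2$ *stepwise* if, on every firing sequence satisfying $\psi$, each start of $\mathcal N_1$ has the type of some start of $\mathcal N_2$ at the same position. By Lemma 1, this implies refinement.

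If nothing is hidden, equivalence only asks whether a transit on which the nets disagree is ever used.

**Proposition 1 (Full Vocabulary).** *For $O=P\cup T$, equivalence is PSPACE-complete.*

## 5 Deciding Refinement

We treat two problems at once. Let $k$ be the largest number of tokens in a reachable marking, and let $\sigma$ be a start of $\mathcal N_1$.

- For refinement, we assume that $\mathcal N_2$ has at most $b$ starts per firing sequence. The *rivals* of $\sigma$ are all starts of $\mathcal N_2$.
- For stepwise refinement, the nets are arbitrary. The *rivals* of $\sigma$ are the starts of $\mathcal N_2$ at the position of $\sigma$, and we put $b=k$.

A *counterexample* is a firing sequence satisfying $\psi$, together with a start $\sigma$ whose type differs from the types of all its rivals. We bound its length in three steps:

1. The tail of a counterexample is replaced by a short lasso.
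2. We show that imposing a nontrivial equation on values removes a degree of freedom.
3. Every removal of a loop from a shortest counterexample makes an equation true. By Step 2, this bounds the length.

### 5.1 Normal Counterexamples

We pad finite firing sequences with infinitely many copies of a letter that has empty preset and postset. Let $\mathcal B$ be a Büchi automaton for the padded firing sequences satisfying $\psi$, in which every state $s$ determines

- **(B1)** the marking reached by any word leading to $s$, and
- **(B2)** the set of letters occurring in any word accepted from $s$.

We obtain $\mathcal B$, of exponential size, as a product of the reachability graph, an automaton for $\psi$, and an automaton that guesses and verifies which letters are still to occur. We discard states that accept nothing. For every remaining state $s$, we fix a lasso $z_s$ accepted from $s$ whose stem and loop have length at most $|\mathcal B|$.

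A counterexample is *normal* if its sequence is $uz_s$, where $u$ leads to $s$, and $\sigma$ and all its rivals lie within $u$. Its *length* is $|u|$.

**Lemma 2 (Normal Form).** *If there is a counterexample, then there is a normal one.*

### 5.2 Equations over Values

An *open graph* is a finite graph with edge labels in $2^O$ in which some vertices without outgoing edges are declared *variables*. Its size is its number of vertices. A *solution* is a map $\nu$ from the vertices to $\mathcal V$ with
$$\nu(v)=\{(a,\nu(v'))\mid v\xrightarrow a v'\}\qquad\text{for every non-variable }v.$$

Every assignment to the variables extends to exactly one solution (cf. [1]). For existence, attach a representative of its value at each variable and take bisimilarity classes. For uniqueness, let $\nu,\nu'$ agree on the variables. Then the pairs $(\nu(v),\nu'(v))$, together with the identity, form a bisimulation on $\mathcal V$, so $\nu=\nu'$.

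Fix an arity $D$. A *test* is an open graph with a list of its $D$ variables and a set of pairs of vertices. A tuple in $\mathcal V^D$ *passes* if the solution extending it gives equal values to the two vertices of at least one pair.

A *pattern* $H$ is an open graph with a list of $D$ vertices, its *ports*. It *contains* the tuples of values that its solutions give to the ports. Its *dimension* is its number of variables.

**Lemma 3 (Splitting).** *Let $H$ be a pattern containing a tuple that fails the test $G$, and let $e=|H|+|G|$. Then the tuples of $H$ that pass $G$ are covered by at most $e^e$ patterns, each of size at most $e$ and of smaller dimension than $H$.*

**Lemma 4 (Length of Test Sequences).** *Let $n\ge\max(D,2)$. For $0\le h\le m$, let $\bar x_h\in\mathcal V^D$, let $G_h$ be a test of size at most $n(h+1)$, and let $h$ have one of $n$ colors. Suppose that $\bar x_h$ fails $G_h$, whereas $\bar x_{h'}$ passes $G_h$ for all $h'>h$ of the same color as $h$. Then $m<F_{2D+4}(n)$.*

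### 5.3 The Decision Procedure

A prefix of a counterexample acts as a test, and the remaining suffix supplies a tuple. The tuple needs one value for each token in each net, and one for each of $\sigma$ and its rivals.

**Lemma 5 (Short Counterexamples).** *Let $D=2k+b+1$ and $n=\max(D,2|P|,2|\mathcal B|)$. If there is a counterexample, then there is a normal one of length less than $F_{2D+4}(n)$.*

The procedure tries all sequences $uz_s$ up to this bound. Each has finitely many suffixes, so the types can be compared by computing bisimilarity on a finite graph.

**Theorem 1.** *For safe nets with the same control, any vocabulary, and any LTL assumption, the following problems are in Ackermann:*

1. *refinement, if $\mathcal N_2$ is flow-bounded;*
2. *equivalence, if both nets are flow-bounded;*
3. *stepwise refinement, for arbitrary nets.*

*They are primitive recursive if the number of tokens and, in 1 and 2, the bound on the starts are fixed.*

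## 6 Lower Bounds

A *counter machine* is a finite graph whose edges carry instructions. Its *paths* lead from an initial state to a different target state. A *reset machine* has instructions $\mathrm{inc}_i,\mathrm{dec}_i,\mathrm{reset}_i$ on counters $c_1,\dots,c_d$. A *Minsky machine* has instructions $\mathrm{inc}_i,\mathrm{dec}_i,\mathrm{zero}_i$ on two counters.

We execute paths over the integers, starting from zero. A path is *legal* if it executes $\mathrm{dec}_i$ only when $c_i>0$ and $\mathrm{zero}_i$ only when $c_i=0$. The existence of a legal path is Ackermann-hard for reset machines [19] and undecidable for Minsky machines [17].

### 6.1 Buildings

All reductions use nets of the following kind. There are permanently marked places called *rooms* and transitions called *actions*. An action *touches* the rooms mentioned in its description for either net, which means that it consumes and returns their tokens.

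The order of the actions is given by a regular language $R$ whose words end with an action *fin* that occurs nowhere else. We take a trim automaton for $R$ and make its states places, with the initial state marked. An edge $e=(s,\alpha,s')$ becomes two transitions
$$\{s\}\to\{\mathit{wait}_e,\mathit{req}_\alpha\}\qquad\text{and}\qquad\{\mathit{wait}_e,\mathit{ack}\}\to\{s'\},$$
and the action $\alpha$ moves a token from $\mathit{req}_\alpha$ to $\mathit{ack}$. The net is safe, and only actions affect flows. A firing sequence is *complete* if it contains *fin*. The action sequences of the complete firing sequences are exactly the words of $R$.

Suppose that $O=\{\mathit{goal}\}$ for a room *goal* without outgoing transits. We write $\langle v_1,\dots,v_j\rangle$ for the value $\{(\emptyset,v_1),\dots,(\emptyset,v_j)\}$. Let $\bot$ and $\overline0$ be the values of a loop labeled $\emptyset$ and $\{\mathit{goal}\}$, respectively. The *numerals* $\overline0$ and $\overline{n+1}=\langle\overline n\rangle$ are pairwise distinct and differ from $\bot$.

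Read *from right to left*, a finite action sequence is a program that computes the values of the rooms. Initially, all rooms except *goal* have value $\bot$. Untouched rooms keep their values. A single transit from $r$ to *goal* executes $r:=\overline0$. Transits from $r$ to rooms $r_1,\dots,r_j\neq\mathit{goal}$ execute $r:=\langle r_1,\dots,r_j\rangle$. The assignments of one action are simultaneous.

### 6.2 One Flow

Given a reset machine, we use the rooms $x_0,\dots,x_d,f,g,e_1,\dots,e_4$, and *goal*. Each $x_j$ holds a numeral $\overline{n_j}$, and $c_i$ is represented by $n_i-n_0$. The rooms $f$ and $g$ hold different values as long as the path is legal. To *advance* a room $r$ means to execute $r:=\langle r\rangle$.

The program of a path begins with *fin*, which sets $f$ and all $x_j$ to $\overline0$. It continues with the following actions for each instruction.

- $\mathrm{inc}_i$: advance $x_i$.
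- $\mathrm{reset}_i$: execute $x_i:=\langle x_0\rangle$ and advance all $x_j$ with $j\ne i$.
- $\mathrm{dec}_i$: a first action advances all $x_j$ and executes
$$e_1:=\langle f,x_0\rangle,\quad e_2:=\langle g,x_i\rangle,\quad e_3:=\langle f,x_i\rangle,\quad e_4:=\langle g,x_0\rangle.$$
A second action advances all $x_j$ with $j\neq i$ and executes $f:=\langle e_1,e_2\rangle$ and $g:=\langle e_3,e_4\rangle$.

The words of $R$ consist of an action *init* followed by the reversed program of a path. The action *init* starts a flow in $f$ in $\mathcal N_1$ and in $g$ in $\mathcal N_2$. The nets are otherwise equal.

**Theorem 2.** *The three problems of Theorem 1 are Ackermann-complete. They are hard already for one flow per run, one observable place, and $\psi=\mathit{true}$.*

**Corollary 1.** *For inequivalent nets of this kind, the size of a smallest distinguishing Flow-CTL\* formula has no primitive recursive bound.*

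### 6.3 Unboundedly Many Flows

A flow formula cannot see when a flow started. If many flows together realize all lengths in an interval except one, then a length in that interval which differs from all of them must equal the missing one. In this way, inequivalence can enforce equations.

We use a carousel with the rooms $\mathit{in},r_0,\dots,r_9,\mathit{out},\mathit{goal}$ and four actions:

- *enter* starts a flow in *in*;
- *tick* has the transits $\mathit{in}\to r_1$ and $r_\lambda\to r_{(\lambda+1)\bmod10}$ for all $\lambda$;
- *leave* has the transit $r_0\to\mathit{out}$;
- *exit* has the transit $\mathit{out}\to\mathit{goal}$.

Time now runs forward and is divided into *beats*. A beat has one slot for each *lane* $\lambda=0,\dots,9$. A slot consists of an optional pair *leave exit*, an optional *enter*, and one *tick*. A flow entering in lane $\lambda$ is in $r_0$ exactly at the later slots of that lane, until it leaves. The lanes are therefore independent. The *duration* of a flow is the number of beats from entering to leaving.

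Given a Minsky machine, a *schedule* has the beats $0,\dots,B_{J+1}$, where $0=B_0<B_1<\dots<B_{J+1}$. *Round* $j\le J$ consists of the beats from $B_j$ to $B_{j+1}-1$. It carries an edge of the machine, with effect $\delta_i^j$ on counter $i$, and one marked beat $B_j+c_i^j$ for each counter. We require that

- the edges form a path and $c_1^0=c_2^0=0$;
- $c_i^j>0$ in a $\mathrm{dec}_i$-round and $c_i^j=0$ in a $\mathrm{zero}_i$-round;
- the beat $B_j+c_i^j+\delta_i^j$ lies in round $j$.

Each $j<J$ has three *windows* $(\mu,\mu')$, namely
$$(B_{j+1},\,B_{j+2})\qquad\text{and}\qquad(B_j+c_i^j+\delta_i^j,\ B_{j+1}+c_i^{j+1})\quad\text{for }i=1,2.$$
A window gets one of the lanes $0,\dots,8$, according to its kind and to $j\bmod3$. In this lane, a flow enters at every beat from $B_j$ to $\mu'-1$ *except* $\mu$, and all these flows leave at $\mu'$. We call them *ordinary*. In lane 9, one *special* flow enters at beat 0 and leaves at beat $\ell=B_1$.

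The action sequences of all schedules, followed by *fin*, form a regular language. An automaton stores the slot, the current edge, $j\bmod3$, and the status of each lane. It guesses marks and round boundaries one beat ahead, and it guesses which round is the last.

**Lemma 6 (Missing Duration).** *The machine has a legal path iff there is a schedule in which no ordinary flow has duration $\ell$.*

It remains to let the two nets treat the special flow differently, for which one transit suffices.

**Theorem 3.** *The following problems are undecidable, even for safe nets with at most 17 tokens that differ in one transit and never split a flow:*

1. *equivalence and refinement for one observable place and $\psi=\mathit{true}$;*
2. *refinement for $O=P\cup T$ and $\psi=\Diamond\mathit{fin}$.*

### 6.4 Linear and Universal Flow Formulas

If flow formulas are universal, a single flow tree can collect an unbounded set of lengths. Let $\mathrm{len}(v)$ be the set of all $n$ such that the value $v$ has a path labeled $\emptyset^n\{\mathit{goal}\}^\omega$.

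Given a Minsky machine, we use the rooms $f$, $g$, *goal*, and those in $W=\{x_0,x_1,x_2,y_1,y_2,\mathit{err}\}$. The room $x_0$ holds a numeral $\overline{n_0}$. The *offsets* of a room with value $v$ are the numbers $n-n_0$ for $n\in\mathrm{len}(v)$. For $r\ne x_0$, the following actions change only the offsets of $r$ among the rooms in $W$.

- $\mathrm{up}(r)$ advances $r$. This adds 1 to its offsets.
- $\mathrm{down}(r)$ advances $W\setminus\{r\}$. This subtracts 1 from them.
- $\mathrm{add}(r,r')$ executes $r:=\langle r,r'\rangle$ and advances $W\setminus\{r\}$. This unites them with the offsets of $r'$.

The program of a path begins with *fin*, which sets $x_0,x_1,x_2$ to $\overline0$. It translates the instructions as follows:
$$\begin{aligned}\mathrm{inc}_i&:\ \mathrm{add}(y_i,x_i),\ \mathrm{up}(x_i),\\ \mathrm{dec}_i&:\ \mathrm{add}(\mathit{err},x_i),\ \mathrm{down}(x_i),\ \mathrm{down}(y_i),\\ \mathrm{zero}_i&:\ \mathrm{add}(\mathit{err},y_i).\end{aligned}$$
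It ends with one action executing $f:=\langle\mathit{err},x_0\rangle$ and $g:=\langle\mathit{err}\rangle$. The language $R$ and the action *init* are as in Section 6.2.

**Theorem 4.** *For each of Flow-LTL, Flow-ACTL, and Flow-ACTL\*, equivalence and refinement of safe nets with the same control are undecidable. This holds already for one flow per run, one observable place, and $\psi=\mathit{true}$.*

## 7 Related Work

Petri nets with transits and their logics are due to Finkbeiner et al. [8, 9], who study model checking. For ordinary safe nets, trace equivalence, bisimilarity, and history-preserving bisimilarity have elementary complexity [16]. Lemma 1 lifts the classical logical characterizations of bisimilarity [5, 12] to the flow trees of a run.

Closest to Theorems 1 and 2 is bisimilarity of *first-order grammars*, which is decidable by Sénizergues [20] and Ackermann-complete by Jančar [14] and Jančar and Schmitz [15]. Section 6.2 adapts Jančar's reduction, in which counters are differences of numerals and an illegal decrement lets Defender win. We realize it by transits, where reading a room also changes it. For finite runs with boundedly many flows, the right-to-left reading builds flow trees as terms, so [15] offers another route to an upper bound. Our direct proof covers infinite runs under LTL assumptions and bounds the length of counterexamples.

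Eliminating variables by equations is familiar from unification and from [15]. Bounding a descending chain of solution sets follows the analysis of polynomial automata [3]. Algebraic methods also decide equivalence of transducers whose outputs are unordered trees [4]. Those trees are compared up to isomorphism, whereas bisimilarity also identifies repeated subtrees.

Section 6.4 uses the idea of Griffiths [10] and Ibarra [13] that nondeterministic outputs can cover a given output exactly when an encoded computation is faulty. In Section 6.3, the encoding by marks at fixed distances resembles the undecidability proof for timed automata [2]. There, a clock measures the distances. Here, they are enforced by a gap in the durations of an unbounded population.

## 8 Conclusion

We compared safe Petri nets with transits that share their control, relative to a vocabulary and an LTL assumption. Flow-CTL\* equivalence is Ackermann-complete for boundedly many flows. It becomes undecidable if the bound is dropped or if flow formulas are restricted to linear or universal ones. Stepwise refinement stays decidable for any number of flows.

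Two cases remain open. One is the logic without the next operator in flow formulas. The other is a bound on the number of flows present at the same time, instead of the number started in a run.

# Appendix

## A Proofs of the Characterization and the Decision Procedure

**Proof (Characterization, Lemma 1).** A flow chain uses each position of a firing sequence at most once, so it can be encoded by one set of positions per place. The truth of a formula on a stuttering tail depends only on the place. Hence, the firing sequences violating a Flow-CTL\* formula are definable in monadic second-order logic. By Büchi's theorem [6], this set contains a lasso if it is nonempty, and its emptiness is decidable in primitive recursive time.

Assume the inclusions, and let $\mathcal N_1$ violate $\psi\to\Psi$. It does so on a lasso $w$, which satisfies $\psi$. CTL\* is invariant under bisimulation, so every flow subformula true on $w$ in $\mathcal N_2$ is true in $\mathcal N_1$. Flow subformulas occur only positively, and the LTL subformulas have the same truth values in both nets. Thus $\mathcal N_2$ also violates $\psi\to\Psi$.

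Conversely, let $w$ be a lasso satisfying $\psi$, and let $\tau\in\mathrm{Types}_1(w)\setminus\mathrm{Types}_2(w)$. The set $\mathrm{Types}_2(w)$ is finite because $w$ has finitely many suffixes. By the Hennessy–Milner theorem [12], each of its members satisfies a formula that $\tau$ violates, built from $O$, Boolean connectives, and $\mathsf{EX}$. Let $\varphi$ be the disjunction of these formulas.

Some LTL formula $\chi_w$ holds on $w$ only. For finite $w$, it lists the transitions and states that no further one follows. For $w=uv^\omega$, it lists $uv$ and states that, after $u$, each transition recurs $|v|$ steps later. The Flow-CTL formula $\psi\to(\chi_w\to\mathbb A\varphi)$ holds in $\mathcal N_2$ and fails in $\mathcal N_1$. ∎

**Proof (Full Vocabulary, Proposition 1).** Call an occurrence of $t$ a *conflict* if $\Upsilon_1(t)$ and $\Upsilon_2(t)$ start flows in different sets of places, or if $t$ consumes a place $p$ that holds a flow of $\mathcal N_1$ and $\Upsilon_1(p,t)\ne\Upsilon_2(p,t)$. On a sequence without conflicts, the flow trees of the nets coincide.

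Before the first conflict, the same places hold flows in both nets. At this conflict, one net produces a root label $\{t,q\}$, or a step from $p$ labeled $\{t,q\}$, that occurs in no flow tree of the other. So the sets of types differ.

Conflicts are detected by a finite automaton that stores the marking and the places holding a flow. If some sequence satisfying $\psi$ has a conflict, then so does a lasso. By Lemma 1, equivalence therefore amounts to emptiness of the product with an automaton for $\psi$, which can be checked on the fly in polynomial space.

For hardness, let $\Upsilon_2$ be empty and let $\Upsilon_1$ consist of one start at a transition $t$. The nets are equivalent iff $t$ can never fire, which is PSPACE-hard for safe nets [7]. ∎

**Proof (Normal Form, Lemma 2).** Let $(w,\sigma)$ be a counterexample. There are finitely many rivals, and flow graphs are finitely branching. So for some $d$, the flow tree of $\sigma$ cut at depth $d$ is not bisimilar to that of any rival cut at depth $d$ [12].

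Each of the finitely many nodes in these cut trees belongs to a place $p$ produced at some position $i$. Choose $m$ at least as large as every such $i$ and, whenever it exists, the first position after $i$ that consumes $p$. Let $s$ be the state after $w_{\le m}$ in an accepting run of $\mathcal B$, and put $w'=w_{\le m}z_s$. Then $\mathcal B$ accepts $w'$.

By (B2), the words $z_s$ and $w_{>m}$ contain the same letters. Hence, $w'$ has no new rivals, and a token of $w_{\le m}$ that is never consumed in $w$ is never consumed in $w'$. The cut trees are thus the same in $w$ and $w'$, so $(w',\sigma)$ is a normal counterexample. ∎

**Proof (Splitting, Lemma 3).** Form an open graph $K$ from $G$ and $H$ by replacing the $i$-th variable of $G$ with the $i$-th port of $H$. The variables of $K$ are those of $H$. Each solution of $H$ extends uniquely to $K$, and its tuple passes iff the extension equates one of the pairs of $G$.

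Let $\nu$ be a solution of $K$ whose tuple passes, and let $v\approx v'$ mean $\nu(v)=\nu(v')$. The pattern $K/{\approx}$ has the classes as vertices and the images of the edges and ports as its edges and ports. Its variables are the classes consisting only of variables.

If $v\approx v'$ are both non-variables, their outgoing edges have the same images, because $\nu$ is a solution. So the outgoing edges of a non-variable class are the images of those of any one non-variable member. This has two consequences:

1. The map $\nu$ induces a solution of $K/{\approx}$. Hence, this pattern contains the tuple of $\nu$.
2. Every solution of $K/{\approx}$ lifts to a solution of $K$. The lift equates all vertices that $\nu$ equates, so its tuple passes.

The dimension of $K/{\approx}$ is at most that of $H$. Suppose that they are equal. Then every variable of $K$ forms a class by itself, so every assignment to the variables occurs in a lifted solution. By uniqueness, every solution of $K$ is a lift. By 2, all tuples of $H$ pass, contrary to the hypothesis.

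Thus the dimension drops. Finally, $K$ has at most $e$ vertices and hence at most $e^e$ equivalence relations. ∎

**Proof (Length of Test Sequences, Lemma 4).** We maintain a finite family of patterns for each color. Initially, each family consists of one pattern with $D$ distinct variables as its vertices and ports. The invariant is that, before step $h$, every $\bar x_{h'}$ with $h'\ge h$ lies in a pattern of its color.

Step $h$ chooses a pattern of the color of $h$ that contains $\bar x_h$ and replaces it by the patterns that Lemma 3 gives for $G_h$. This preserves the invariant, since later tuples of that color pass $G_h$.

We say that step $h$ happens at *time* $x=n+h$. Its new patterns have size at most $n+n(h+1)^2\le x^3$, so there are at most $x^{3x^3}$ of them. The total number of patterns before time $x$ is therefore at most $x^{3x^3+1}\le F_3(x)$.

*Claim.* Let $n\le x\le y\le n+m+1$. If the steps at times $x,\dots,y-1$ remove only patterns of dimension less than $\delta$, then $y<F_{2\delta+2}(x)$.

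For $\delta=0$, we have $y=x$. For the step from $\delta$ to $\delta+1$, put $j=2\delta+2$. No pattern of dimension $\delta$ is created in the interval, so the number $r$ of steps removing one is at most $F_3(x)$. These steps divide the interval into $r+1$ parts to which the induction hypothesis applies. Hence,
$$y<F_j^{r+1}(x)\le F_{j+1}(F_3(x))\le F_{j+1}^2(x)\le F_{j+2}(x).$$

The claim for $\delta=D+1$ gives $n+m+1<F_{2D+4}(n)$. ∎

**Proof (Short Counterexamples, Lemma 5).** By Lemma 2, we can take a normal counterexample $(w,\sigma)$ with $w=uz_s$ and minimal $m=|u|$. Let $s_0,\dots,s_m=s$ be a run of $\mathcal B$ on $u$, and let $M_h$ be the marking after $w_{\le h}$. Call $\sigma$ and its rivals the *compared starts*. The color of $h$ consists of $s_h$ and one bit telling whether $\sigma$ lies in $w_{\le h}$.

Let $h\le h'\le m$ have the same color. Then $M_h=M_{h'}$ by (B1). No compared start lies in $t_{h+1}\dots t_{h'}$. For $\sigma$, and for its rivals in the stepwise problem, this follows from the bit. Otherwise it follows from flow-boundedness of $\mathcal N_2$, because the factor can be repeated.

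So $w'=w_{\le h}w_{>h'}$ is accepted by $\mathcal B$ and has the same compared starts, with the same labels. By minimality, it is a counterexample for this $\sigma$ exactly if $h'=h$.

The tuple $\bar x_h$ lists $\mathrm{val}_\iota(p,w_{>h})$ for $\iota\in\{1,2\}$ and $p\in M_h$, followed by the values of the compared starts after position $h$. We use a fixed order and pad to length $D$. The components of $\bar x_h$ and $\bar x_{h'}$ then correspond to each other.

The test $G_h$ has a variable for each component. It also has a vertex $(\iota,i,p)$ for $\iota\in\{1,2\}$, $1\le i\le h$, and $p\in\mathit{post}(t_i)$, defined as follows.

- If none of $t_{i+1},\dots,t_h$ consumes $p$, then $p\in M_h$, and $(\iota,i,p)$ is the variable for $\iota$ and $p$.
- Otherwise, let $t_j$ be the first that does. The vertex has an edge labeled $\{t_j,q\}\cap O$ to $(\iota,j,q)$ for each $q\in\Upsilon_\iota(p,t_j)$. If there is no such $q$, it has a loop labeled $\{p\}\cap O$.

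A compared start $(i,p)$ of $\mathcal N_\iota$ is represented by $(\iota,i,p)$ if $i\le h$, and by its own variable otherwise. The pairs of $G_h$ join $\sigma$ with each rival of the same label. The size of $G_h$ is at most $D+2|P|h\le n(h+1)$.

Assign $\bar x_{h'}$ to the variables and $\mathrm{val}_\iota(p,w'_{>i})$ to each $(\iota,i,p)$. These assignments agree where both apply, since transitions that do not consume $p$ do not affect its value. By the definition of the flow graph, the result is a solution. It gives each compared start its value in $w'$.

Hence, $\bar x_{h'}$ passes $G_h$ iff $w'$ is not a counterexample, that is, iff $h'>h$. Lemma 4 yields the bound. ∎

**Proof (Theorem 1).** Stepwise refinement fails iff there is a counterexample. By Lemmas 1 and 2, the same holds for refinement with flow-bounded $\mathcal N_2$, since normal counterexamples are lassos. By Lemma 5, the procedure of Section 5.3 is correct.

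Its running time is elementary in $F_{2D+4}(n)$, where $D$ and $n$ are at most exponential in the input. This gives membership in Ackermann, and a primitive recursive bound for fixed $D$. Equivalence consists of two refinement checks. ∎

## B Proofs of the Lower Bounds

**Proof (Theorem 2).** We follow the program of a path in Section 6.2. After *fin*, all $n_j$ are 0, and $f=\overline0\neq\bot=g$. The actions for $\mathrm{inc}_i$, $\mathrm{dec}_i$, and $\mathrm{reset}_i$ increment, decrement, and reset $n_i-n_0$, respectively, and preserve the other differences. So $n_i-n_0=c_i$ after every instruction.

Only decrements touch $f$ and $g$. In terms of the old values, the new ones are
$$\langle\langle f,x_0\rangle,\langle g,x_i\rangle\rangle\qquad\text{and}\qquad\langle\langle f,x_i\rangle,\langle g,x_0\rangle\rangle.$$
They are equal if $f=g$ or $x_0=x_i$. Conversely, if they are equal, then $\langle f,x_0\rangle$ equals $\langle f,x_i\rangle$ or $\langle g,x_0\rangle$. Since $\{u,v\}=\{u,v'\}$ implies $v=v'$, we get $x_0=x_i$ or $f=g$.

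Thus $f\ne g$ holds at the end iff no counter was decremented at 0, that is, iff the path is legal.

On a complete firing sequence, the only types are $(\emptyset,f)$ in $\mathcal N_1$ and $(\emptyset,g)$ in $\mathcal N_2$. On an incomplete one, no flow reaches *goal*, so both nets have only the type $(\emptyset,\bot)$, or both have none. By Lemma 1, each of refinement, equivalence, and stepwise refinement holds iff there is no legal path. The reduction is polynomial, and Theorem 1 gives membership. ∎

**Proof (Corollary 1).** Given such a bound, we could enumerate all formulas up to that size and check each on both nets, as in the proof of Lemma 1. This would decide equivalence in primitive recursive time, contradicting Theorem 2. ∎

**Proof (Missing Duration, Lemma 6).** A window $(\mu,\mu')$ of round $j$ satisfies $B_j\le\mu<\mu'$ and $B_{j+1}\le\mu'\le B_{j+2}$. In particular, windows sharing a lane use it at disjoint times. The flows of the window have exactly the durations
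$$\{1,\dots,\mu'-B_j\}\setminus\{\mu'-\mu\}.$$

Suppose that round $j$ has length $\ell$. Then $1\le\ell\le\mu'-B_j$, so $\ell$ is missing from this set iff $\mu'-\mu=\ell$. For the first window, this says that round $j+1$ has length $\ell$. For the other two, it says that $c_i^{j+1}=c_i^j+\delta_i^j$.

Round 0 has length $\ell$. By induction, no ordinary flow has duration $\ell$ iff all rounds have length $\ell$ and the $c_i^j$ are the true counter values along the path. In this case, the requirements on schedules make the path legal. Conversely, a legal path with counter values at most $C$ gives such a schedule with $\ell=C+2$. ∎

**Proof (Theorem 3).** In the full vocabulary, an ordinary flow of duration $n$ is a single chain with the trace
$$\{\mathit{enter},\mathit{in}\}\,\big(\{\mathit{tick},r_1\}\cdots\{\mathit{tick},r_9\}\{\mathit{tick},r_0\}\big)^n\,\{\mathit{leave},\mathit{out}\}\,\{\mathit{exit},\mathit{goal}\}\,\{\mathit{goal}\}^\omega .$$

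*Part 1.* Let $O=\{\mathit{goal}\}$. The type of this flow is then $(\emptyset,\overline{10n+1})$.

For the special flow, we replace *leave exit* by an action *park* with a transit from $r_0$ to a new room $y$. The action *fin* has the transit $y\to\mathit{goal}$ in $\mathcal N_1$ and no transit in $\mathcal N_2$. In both nets, an additional first action starts a flow in a new room that is never touched again.

On incomplete firing sequences, the nets have the same flow trees. On a complete one, $\mathrm{Types}_2$ consists of $(\emptyset,\bot)$ and the types of the ordinary flows, and
$$\mathrm{Types}_1=\mathrm{Types}_2\cup\{(\emptyset,\overline{10\ell+1})\}.$$
By Lemmas 1 and 6, refinement and equivalence each hold iff there is no legal path. There are 15 rooms and at most two further tokens.

*Part 2.* Let $O=P\cup T$. The assumption $\Diamond\mathit{fin}$ selects the complete firing sequences, and *fin* touches no room.

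The special flow now uses *leave exit*, immediately followed by an action *cut*. This action has the transit $\mathit{goal}\to\mathit{goal}$ in $\mathcal N_2$ and no transit in $\mathcal N_1$. It affects no ordinary flow, because the preceding *exit* has ended all flows that were in *goal* before.

In $\mathcal N_1$, the special flow has the displayed trace with $n=\ell$. In $\mathcal N_2$, its trace contains *cut* and therefore matches no flow of $\mathcal N_1$. So $\mathrm{Types}_1\subseteq\mathrm{Types}_2$ holds iff some ordinary flow has duration $\ell$. By Lemmas 1 and 6, refinement holds iff there is no legal path. ∎

**Proof (Theorem 4).** We have $\mathrm{len}(\bot)=\emptyset$ and $\mathrm{len}(\overline n)=\{n\}$. The set $\mathrm{len}(\langle v_1,\dots,v_j\rangle)$ arises from $\bigcup_i\mathrm{len}(v_i)$ by adding 1 to each element. This gives the effects of up, down, and add stated in Section 6.4.

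By induction along the path, $x_i$ has the single offset $c_i$, and the offsets of $y_i$ are the integers from $-d_i$ to $c_i-1$, where $d_i$ counts the decrements of $c_i$ so far. So 0 is an offset of $y_i$ iff $c_i>0$.

Consequently, *err* finally has the offset 0 iff some $\mathrm{dec}_i$ was executed at $c_i=0$ or some $\mathrm{zero}_i$ at $c_i>0$. Counters are nonnegative before the first illegal instruction, so this happens iff the path is illegal.

Suppose that no path is legal. On each complete firing sequence, the value of *err* then has a path with the same labels as the only path of $\overline{n_0}$, so it simulates $\overline{n_0}$. Hence, $f=\langle\mathit{err},\overline{n_0}\rangle$ and $g=\langle\mathit{err}\rangle$ simulate each other, and the two flow trees satisfy the same ACTL\* formulas [11]. On incomplete sequences, no flow reaches *goal* and the types agree. The nets are therefore equivalent for all three logics.

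Suppose that some path is legal. Let $w$ be a complete firing sequence for it, and let $n=n_0+1$. Then $n\in\mathrm{len}(f)\setminus\mathrm{len}(g)$. The ACTL formula
$$\varphi=(\mathsf{AX})^n(\mathit{goal}\vee\mathsf{AX}\neg\mathit{goal})$$
is equivalent to $\mathsf A\,\mathsf X^n(\mathit{goal}\vee\mathsf X\neg\mathit{goal})$. It fails on either flow tree exactly if $n$ belongs to the set len of its value. So $\chi_w\to\mathbb A\varphi$ holds in $\mathcal N_2$, fails in $\mathcal N_1$, and is expressible in each of the three logics. ∎
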